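# Interpolation-based Q-learning Converges by the Law of Large Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the interpolation-based Q-learning algorithm of Szepesvári and Smart converges with probability one. The error is bounded along each sample path in terms of two running means: that of the smoothing weights and that of the weighted noise at the fixed point. Neither depends on the iterates, so the law of large numbers completes the proof. No result on stochastic approximation is used, and aperiodicity and the interpolation property turn out to be unnecessary. We also correct a mismatch between the published update and the published limit operator. Convergence is proved whichever of the two is kept.

## 1. Introduction

Szepesvári and Smart (2004), henceforth SS, extended Q-learning to continuous state spaces by letting each observed transition update several parameters of a function approximator. Let $X_t$, $A_t$ and $R_t$ be the state, action and reward at time $t$, let $0<\gamma<1$, and let $F_\theta$ be the action-value function represented by $\theta\in\mathbb R^n$. Their algorithm is

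$$
\theta_{t+1,i}=\theta_{ti}+\alpha_{ti}s_{ti}\Big(R_t+\gamma\max_b F_{\theta_t}(X_{t+1},b)-\theta_{ti}\Big). \tag{1}
$$

The weight $s_{ti}\ge0$ measures how relevant the current sample is to component $i$, and the learning rate $\alpha_{ti}$ is the reciprocal of a visit count. The main result of SS, their Theorem 4.2, concerns an interpolative non-expansion $F$ and a fixed sampling policy. It states that $\theta_t$ converges with probability one (w.p.1), and that the limit solves a smoothed Bellman equation.

Their proof lifts (1) to an iteration of random two-argument operators and compares it with a second learning process. Both the comparison and the convergence of the second process rest on the theory of Szepesvári and Littman (1999), parts of which must be extended to non-stationary chains on general spaces.

We work with (1) directly. Let $e$ be the error in one component, $m$ the running mean of its weighted noise, and $p$ the running mean of its weights. For every $\delta>0$, the quantity

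$$
|e-m|+\delta p
$$

eventually dominates $|e|$ and satisfies a contractive inequality that contains no noise. The whole proof consists of Lemma 3.1 and Theorems 4.1 and 4.2.

The published statement needs a correction. Its weights $s_{ti}$ do not depend on $A_t$, whereas its limit operator distinguishes between actions, and a one-state example in Section 4 shows that the two are incompatible. We therefore allow arbitrary state-action weights. Corollary 4.3 identifies the limit of the published update, and it gives the update whose limit is exactly the published one. Both conclusions hold under the assumptions of SS.

## 2. Definitions

Let $(\mathcal X,\mathcal A,P,r,\gamma)$ be an MDP and put $\mathcal Z=\mathcal X\times\mathcal A$. We write $B(\mathcal Z)$ for the bounded measurable functions on $\mathcal Z$, $\|\cdot\|$ for the sup-norm, and $\chi(\cdot)$ for an indicator. A function approximator is a map $F:\mathbb R^n\to B(\mathcal Z)$, not necessarily linear, with values written $F_\theta$ or $F\theta$. It is a *non-expansion* if $\|F\theta-F\theta'\|\le\|\theta-\theta'\|$ for all $\theta,\theta'$. For bounded $r$, the Bellman operator

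$$
(TQ)(x,a)=r(x,a)+\gamma\int\max_bQ(y,b)\,P(dy|x,a)
$$

is a $\gamma$-contraction of $B(\mathcal Z)$.

A Markov chain is *positive Harris* if it has an invariant probability measure $\mu$ and, from every initial state, visits each set of positive $\mu$-measure infinitely often w.p.1. Besides Banach's fixed point theorem, the main proof uses two laws of large numbers.

**(L1)** If $(X_t)$ is positive Harris and $g\in L^1(\mu)$, then $t^{-1}\sum_{k<t}g(X_k)\to\int g\,d\mu$ w.p.1, for any initial distribution (Meyn & Tweedie, 1993, Theorem 17.1.7).

**(L2)** If $(D_t)$ is a martingale difference sequence whose conditional variances $\sigma_t^2$ satisfy $\sum_{t\ge1}\sigma_t^2/t^2<\infty$ w.p.1, then $t^{-1}\sum_{k<t}D_k\to0$ w.p.1 (Hall & Heyde, 1980, Theorem 2.18).

## 3. Contractive Relaxations

We shall reduce the problem to the following standard fact, which we prove in full.

**Lemma 3.1.** *Let $\eta\ge0$. Suppose that $v_t\in[0,\infty)^n$ and $\beta_{ti}\in[0,1]$ satisfy $\sum_t\beta_{ti}=\infty$ and*

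$$
v_{t+1,i}\le(1-\beta_{ti})v_{ti}+\beta_{ti}\big(\gamma\|v_t\|+\eta\big) \tag{2}
$$

*for all $i$ and all $t\ge t_0$. Then $\limsup_t\|v_t\|\le\eta/(1-\gamma)$.*

*Proof.* Induction gives $\|v_t\|\le\max\{\|v_{t_0}\|,\eta/(1-\gamma)\}$, so $L=\limsup_t\|v_t\|$ is finite. Take any $\ell>\gamma L+\eta$. For large $t$,

$$
v_{t+1,i}-\ell\le(1-\beta_{ti})(v_{ti}-\ell).
$$

The factors $1-\beta_{ti}$ are non-negative, and their products from any starting time tend to zero. Hence $\limsup_tv_{ti}\le\ell$ for each of the finitely many $i$, that is, $L\le\ell$. Thus $L\le\gamma L+\eta$. □

## 4. Main Results

Our first theorem is deterministic. Given $\chi_{ti}\in\{0,1\}$, define visit counts and learning rates by

$$
N_{ti}=1+\sum_{k=0}^t\chi_{ki},\qquad \alpha_{ti}=\frac{\chi_{ti}}{N_{ti}}, \tag{3}
$$

with $N_{-1,i}=1$.

**Theorem 4.1.** *Let $e_t\in\mathbb R^n$ satisfy*

$$
e_{t+1,i}=e_{ti}+\alpha_{ti}s_{ti}(\xi_{ti}+d_t-e_{ti}), \tag{4}
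$$

*where $s_{ti}\ge0$ and $|d_t|\le\gamma\|e_t\|$. Define the running means*

$$
p_{ti}=\frac1{N_{t-1,i}}\sum_{k<t}\chi_{ki}s_{ki},\qquad
m_{ti}=\frac1{N_{t-1,i}}\sum_{k<t}\chi_{ki}s_{ki}\xi_{ki}.
$$

*Suppose that for every $i$ we have $N_{ti}\to\infty$ and $m_{ti}\to0$, and that $p_{ti}$ has a finite positive limit. Then $e_t\to0$.*

*Proof.* Put $\beta_{ti}=\alpha_{ti}s_{ti}$. We drop the indices $t,i$ and use a prime for the value at time $t+1$. The running means obey

$$
p'=p+\beta-\alpha p,\qquad m'=m+\beta\xi-\alpha m. \tag{5}
$$

The non-zero values of $\alpha$ are $\frac12,\frac13,\dots$, and $p$ has a positive limit. Since $\beta=(p'-p)+\alpha p$, it follows that $\beta_{ti}\to0$ and $\sum_t\beta_{ti}=\infty$. Subtracting the second identity in (5) from (4) removes the noise:

$$
e'-m'=(1-\beta)(e-m)+\beta(d-m)+\alpha m. \tag{6}
$$

Fix $\delta>0$ and set $v=|e-m|+\delta p$. For all large $t$ and all $i$ we have $\beta\le1$ and $|m|\le\delta p$. In particular $|e|\le v$, so $|d|\le\gamma\|v_t\|$. By (5) and (6),

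$$
\begin{aligned}
v'&\le(1-\beta)|e-m|+\beta\big(\gamma\|v_t\|+\delta p\big)+\alpha\delta p+\delta(p+\beta-\alpha p)\\
&=(1-\beta)v+\beta\big(\gamma\|v_t\|+\delta(1+2p)\big).
\end{aligned}
$$

This gives (2) with $\eta=c\delta$, where $c=1+2\sup_{t,i}p_{ti}$ is finite and does not depend on $\delta$. Lemma 3.1 yields $\limsup_t\|e_t\|\le c\delta/(1-\gamma)$. Now let $\delta\to0$. □

To apply this to (1), let $\mathcal F_t=\sigma(X_0,A_0,R_0,\dots,X_{t-1},A_{t-1},R_{t-1},X_t)$ and $H_t=\sigma(\mathcal F_t,A_t)$. The following assumptions are implied by Assumptions A1–A4 of SS.

**Assumption A1** $\mathcal X$ is a Borel subset of a Polish space, $\mathcal A$ is finite, and $r$ is bounded and measurable.

**Assumption A2** Given $\mathcal F_t$, the action $A_t$ has law $\pi(\cdot|X_t)$, for a fixed policy $\pi>0$. Given $H_t$, the state $X_{t+1}$ has law $P(\cdot|X_t,A_t)$, and $R_t$ has mean $r(X_t,A_t)$ and uniformly bounded variance. The chain $(X_t)$ is positive Harris with invariant probability measure $\mu$. Its initial distribution is arbitrary.

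We write $\nu(dx,a)=\mu(dx)\pi(a|x)$.

**Assumption A3** $s_{ti}=s_i(X_t,A_t)$, where $s_i:\mathcal Z\to[0,\infty)$ is bounded and measurable.

**Assumption A4** The learning rates are given by (3) with $\chi_{ti}=\chi((X_t,A_t)\in C_i)$, for measurable sets $C_i\subseteq\mathcal Z$. The functions $w_i(z)=s_i(z)\chi(z\in C_i)$ satisfy $\int w_i\,d\nu>0$.

Define the averaging operator $K:B(\mathcal Z)\to\mathbb R^n$ by

$$
(KQ)_i=\frac{\int w_iQ\,d\nu}{\int w_i\,d\nu}.
$$

**Theorem 4.2.** *Let A1–A4 hold and let $F$ be a non-expansion. For any $\theta_0$, the iterates (1) converge w.p.1 to the unique fixed point $\theta^*$ of $KTF$. Moreover, $F\theta^*$ is the unique fixed point of $FKT$.*

*Proof.* As $K$ and $F$ are non-expansions, $KTF$ and $FKT$ are $\gamma$-contractions and have unique fixed points. Applying $F$ to $\theta^*=KTF\theta^*$ proves the last claim.

Put $e_t=\theta_t-\theta^*$ and $V_\theta(y)=\max_bF_\theta(y,b)$. Then (1) is (4) with

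$$
\xi_{ti}=R_t+\gamma V_{\theta^*}(X_{t+1})-\theta_i^*,\qquad
d_t=\gamma\big(V_{\theta_t}(X_{t+1})-V_{\theta^*}(X_{t+1})\big),
$$

and $|d_t|\le\gamma\|e_t\|$ because $F$ is a non-expansion.

Fix $i$ and let $Y_t$ be any of the three sequences below. In each case $E[Y_t|H_t]=f(X_t,A_t)$ for the bounded function $f$ shown.

| $Y_t$ | $f$ | $\int f\,d\nu$ |
|---|---|---|
| $\chi_{ti}$ | $\chi(\cdot\in C_i)$ | positive, by A4 |
| $\chi_{ti}s_{ti}$ | $w_i$ | positive, by A4 |
| $\chi_{ti}s_{ti}\xi_{ti}$ | $w_i\cdot(TF\theta^*-\theta_i^*)$ | zero, since $\theta^*=KTF\theta^*$ |

Let $g(x)=\sum_a\pi(a|x)f(x,a)$, so that $E[Y_t|\mathcal F_t]=g(X_t)$. Since $Y_t$ is $\mathcal F_{t+1}$-measurable, the variables $Y_t-g(X_t)$ are martingale differences. Their conditional variances are uniformly bounded by A1–A3. Applying (L2) to them and (L1) to $g$, we obtain

$$
\frac1t\sum_{k<t}Y_k\to\int f\,d\nu\qquad\text{w.p.1}. \tag{7}
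$$

The first row gives $N_{ti}\to\infty$. Dividing the other two rows by the first shows that $p_{ti}$ has a finite positive limit and that $m_{ti}\to0$. So Theorem 4.1 applies on almost every sample path. □

We now return to the formulation of SS. They fix basis points $(x_i,a_i)$, a bounded measurable smoother $s:\mathcal X\times\mathcal A\times\mathcal X\to[0,\infty)$, and $\epsilon>0$ such that each set $B_i=\{x:s(x_i,a_i,x)>\epsilon\}$ has positive $\mu$-measure. Their learning rates correspond to $C_i=B_i\times\mathcal A$. Put $s_\epsilon=s\,\chi(s>\epsilon)$, $(\mathcal PQ)_i=Q(x_i,a_i)$ and $\mathcal G=F\mathcal P$. The limit they state is the fixed point of $\mathcal{GH}$, where

$$
(\mathcal HQ)(z,a)=\frac{\int s_\epsilon(z,a,x)\,(TQ)(x,a)\,\mu(dx)}{\int s_\epsilon(z,a,x)\,\mu(dx)}. \tag{8}
$$

This is their Equation (18). Only its values at the basis points matter.

With the published weights $s_{ti}=s(x_i,a_i,X_t)$, this description of the limit can fail. Take one state $x$, actions $\{0,1\}$, the uniform policy and $R_t=A_t$. Let $s\equiv1$ and $\epsilon=1/2$, and let $F$ be the lookup table. From $\theta_0=0$ the two components receive identical updates and remain equal. Yet the fixed point of $\mathcal{GH}=T$ satisfies $Q(x,1)-Q(x,0)=1$.

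Thus either the operator or the weights must be amended. Part (a) below keeps the weights, part (c) keeps the operator, and part (b) is the customary rule of updating only the action taken.

**Corollary 4.3.** *Let A1 and A2 hold, let $F$ be a non-expansion, and use the smoother and learning rates of SS. In each of the following cases $\theta_t\to\theta^*$ w.p.1, where $F\theta^*$ is the unique fixed point of $\mathcal{GH}'$.*

*(a) If $s_{ti}=s(x_i,a_i,X_t)$, then $\mathcal H'$ is (8) with $(TQ)(x,a)$ replaced by $\sum_b\pi(b|x)(TQ)(x,b)$.*

*(b) If $s_{ti}=s(x_i,a_i,X_t)\chi(A_t=a_i)$, then $\mathcal H'$ is (8) with $\mu(dx)$ replaced by $\pi(a|x)\mu(dx)$ in both integrals.*

*(c) If $s_{ti}=s(x_i,a_i,X_t)\chi(A_t=a_i)/\pi(a_i|X_t)$, then $\mathcal H'=\mathcal H$.*

*Proof.* The measure $w_i(x,a)\nu(dx,a)$ equals $s_\epsilon(x_i,a_i,x)\mu(dx)$ multiplied, respectively, by $\pi(a|x)$, by $\pi(a|x)\chi(a=a_i)$, and by $\chi(a=a_i)$. In each case its mass is finite and positive, and $KT=\mathcal{PH}'$. Hence $FKT=\mathcal{GH}'$, and Theorem 4.2 gives the claim. If the weights in (c) are unbounded, use Proposition 5.1 below instead. □

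For $|\mathcal A|=1$, the case of TD(0), all three parts reduce to the published statement. Part (b) also gives $\mathcal H'=\mathcal H$ whenever $\pi(a|x)$ does not depend on $x$. In (b) and (c) one may equally count only the visits with $A_t=a_i$, as this leaves $w_i$ unchanged.

## 5. Extensions

Neither result in this section is needed for Theorem 4.2.

### 5.1. Unbounded Weights

SS assume bounded weights, but the ratio in Corollary 4.3(c) can be unbounded when $\pi$ is not bounded away from zero. Theorem 4.1 allows this, so only (7) must be checked again.

**Proposition 5.1.** *Theorem 4.2 remains true if boundedness of $s_i$ is replaced by $\int w_i\,d\nu<\infty$.*

*Proof.* The chain $Z_t=(X_t,A_t)$ has invariant measure $\nu$. If $\nu(C)>0$, then (L1) for $(X_t)$ gives $\sum_t\Pr(Z_t\in C|\mathcal F_t)=\infty$ w.p.1, from any starting point. By Lévy's conditional Borel–Cantelli lemma, this divergence implies that $Z_t\in C$ infinitely often w.p.1. So $(Z_t)$ is positive Harris, and (L1) applies to $f(Z_t)$ for all three functions $f$ in the table.

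It remains to show that $t^{-1}\sum_{k<t}w_i(Z_k)D_k\to0$, where

$$
D_k=R_k+\gamma V_{\theta^*}(X_{k+1})-(TF\theta^*)(Z_k).
$$

Given $H_k$, this variable has mean zero and uniformly bounded variance.

Let $\Omega_0$ be the event $\sum_{k\ge1}w_i(Z_k)^2/k^2<\infty$. Comparison with an integral gives $\sum_{k\ge1}\min(u/k,1)^2\le2u$ for $u\ge0$. Hence, if $Z_0\sim\nu$,

$$
E\sum_{k\ge1}\min\big(w_i(Z_k)/k,\,1\big)^2\le2\int w_i\,d\nu<\infty.
$$

Thus $\Omega_0$ has probability one from $\nu$-almost every starting point. From any other point the chain reaches such a point w.p.1. Since $\Omega_0$ is invariant under time shifts, the strong Markov property gives $\Pr(\Omega_0)=1$ for every initial distribution.

Now apply (L2) to $\min(w_i(Z_k),k)D_k$. On $\Omega_0$ this equals $w_i(Z_k)D_k$ for all large $k$. □

### 5.2. General Random Operators

Lemma 3.1 also suffices for the auxiliary Theorem 4.1 of SS, which our main proof bypasses. The reduction below is theirs.

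Let $F$ be a non-expansion with $\mathcal PF=\mathrm{id}$. For random operators $\mathcal T_t$ and a function $\hat Q$, let $Q_{t+1}=\mathcal{GT}_t(Q_t,Q_t)$ and $U_{t+1}=\mathcal{GT}_t(U_t,\hat Q)$.

**Proposition 5.2.** *Suppose that w.p.1 we have $\|U_t-\hat Q\|\to0$ and, pointwise for all arguments,*

$$
|\mathcal T_t(U,Q)-\mathcal T_t(U',Q')|\le G_t|U-U'|+J_t\big(\|Q-Q'\|+\lambda_t\big),
$$

*where $0\le\lambda_t\to0$, $0\le\mathcal PG_t\le1$, $0\le\mathcal PJ_t\le\gamma(1-\mathcal PG_t)$, and $\prod_{t\ge t_0}\mathcal PG_t=0$ for every $t_0$. Then $\|Q_t-\hat Q\|\to0$ w.p.1.*

*Proof.* Put $v_t=|\mathcal PQ_t-\mathcal PU_t|$ and $\beta_t=1-\mathcal PG_t$. The product condition gives $\sum_t\beta_{ti}=\infty$. For $t\ge1$ we have $Q_t=F\mathcal PQ_t$ and $U_t=F\mathcal PU_t$, so $\|Q_t-U_t\|\le\|v_t\|$. Since $\mathcal{PG}=\mathcal P$,

$$
v_{t+1,i}\le(1-\beta_{ti})v_{ti}+\beta_{ti}\gamma\big(\|v_t\|+\|U_t-\hat Q\|+\lambda_t\big).
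$$

Lemma 3.1 applies with every $\eta>0$, so $v_t\to0$ and the claim follows. □

## 6. Related Work

The algorithm and its convergence theorem are due to SS. Their proof invokes Lemma 4 of Szepesvári and Littman (1999), together with modified versions of Theorem 4, Theorem 7 and Lemma 7 of that paper. The modifications are only outlined, and they use aperiodicity. The present proof needs none of these results. State-action weights appear in the later account of the algorithm by Szepesvári (2010).

The use of non-expansions to preserve the Bellman contraction goes back to Gordon (1995) and Tsitsiklis and Van Roy (1996). Lemma 3.1 is a deterministic form of the shrinking-bound argument of Tsitsiklis (1994) and Jaakkola et al. (1994).

Subtracting an averaged noise sequence from the iterates is also an established idea. It occurs in the last two papers, and more recently in Bravo and Cominetti (2024) and Chandak (2026). Walk and Zsidó (1989) and Wang et al. (1997) derive pathwise convergence of stochastic approximation from the convergence of averages.

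The closest argument is that of Kara and Yüksel (2024, Theorem 2.1), for tabular Q-learning in ergodic environments. They also evaluate the noise at the fixed point, subtract its running mean and finish pathwise. Their updates have unit weight, so that $\beta=\alpha$ and the terms $-\beta m$ and $\alpha m$ in (6) cancel. With smoothing weights this cancellation is lost, and $\alpha m$ can be non-zero even when $\beta=0$. Adding $\delta p$ restores it. This step is our contribution, and we have not seen it used for this purpose.

Other results call for more machinery and have different hypotheses. Liu et al. (2025) treat general Markovian noise by the ODE method, proving stability through rescaled iterates and the Arzelà–Ascoli theorem. Their learning rates are deterministic and common to all components. Wang (2026a) analyzes a kernel-smoothed algorithm through an ODE in a Banach space. Wang (2026b) obtains finite-time bounds for an infinite-dimensional analogue of $KTF$ with linear $F$. Both of Wang's papers assume uniform ergodicity and bounded rewards.

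## 7. Conclusions

Interpolation-based Q-learning converges on every sample path along which three time averages per component have the right limits. Positive Harris recurrence and bounded reward variance supply those limits, and the rest of the proof is elementary. It applies to any non-expansive approximator, and it needs neither aperiodicity nor a positive lower bound on the non-zero weights. It does use the count-based form of the learning rates prescribed by SS, and it gives no rate of convergence.
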